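# NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTICALLY OPTIMAL EMPIRICAL BAYES ESTIMATION OVER MOMENT CLASSES IN DISCRETE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P_\theta(X=x)=h(x)\theta^x/g(\theta)$, $x=0,1,2,\dots$, where $h\ge0$ may have zeros, and let $\theta$ be estimated under squared error. The prior is known only to satisfy $\int V\,dG<\infty$, where $V\ge1$ is nondecreasing and $V(\theta)/\theta^2$ is nonincreasing. We give explicit conditions on $h$ and $V$ that are necessary and sufficient for the existence of an asymptotically optimal empirical Bayes estimator, that is, one whose risk tends to a finite Bayes risk at every such prior. If the parameter space is bounded or $V(\theta)=o(\theta^2)$, the unmodified nonparametric maximum likelihood rule is asymptotically optimal whenever any rule is. In the Poisson case the weakest possible moment condition of this kind is a finite prior mean. For positive $h$ and priors with finite second moment, we also weaken Chen's sufficient condition for Robbins' estimator, and show that the new condition is necessary when $h$ is log-concave.

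## § 1. Introduction and Summary

Let the count $X$ have the distribution

$$p_\theta(x)=\frac{h(x)\theta^x}{g(\theta)},\qquad g(\theta)=\sum_{x=0}^\infty h(x)\theta^x,\qquad \theta\in\Theta=\{\theta>0:g(\theta)<\infty\}. \tag{1}$$

Here $h\ge0$, $\Theta$ is nonempty, and the support $S=\{x:h(x)>0\}$ has at least two points. We put $g=\infty$ where the series diverges. After subtracting $\min S$ from $X$ and rescaling $h$, we may assume $h(0)=1$. The Poisson, negative binomial and logarithmic laws then have $S=\{0,1,2,\dots\}$. Zeros of $h$ occur for the binomial law, parametrized by the odds, and for laws conditioned on a set of integers with gaps.

In the empirical Bayes (EB) problem the pairs $(X_1,\theta_1),\dots,(X_n,\theta_n),(X,\theta)$ are independent and identically distributed, and the parameters have an unknown prior $G$ on $\Theta$. One estimates $\theta$ by $\delta_n(X)=\delta_n(X_1,\dots,X_n,X)$ under squared error. The marginal law of $X$ and the Bayes estimator are

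$$f_G(x)=h(x)m_x(G),\qquad \delta_G(x)=\frac{m_{x+1}(G)}{m_x(G)},\qquad\text{where } m_y(G)=\int\frac{\theta^y}{g(\theta)}\,dG(\theta). \tag{2}$$

Write $R_G$ for the Bayes risk and $R_G(\delta_n)=E[\delta_n(X)-\theta]^2$. If $R_G<\infty$, then

$$R_G(\delta_n)-R_G=E[\delta_n(X)-\delta_G(X)]^2. \tag{3}$$

We call $\delta_n$ *asymptotically optimal* (a.o.) under a family of priors if, for each $G$ in the family, $R_G<\infty$ and (3) tends to zero.

A *moment function* is a nondecreasing $V:[0,\infty)\to[1,\infty)$ such that $V(\theta)/\theta^2$ is nonincreasing. It defines the family

$$\mathscr F_V=\Big\{G:\int_\Theta V\,dG<\infty\Big\}. \tag{4}$$

For $V=1+\theta^p$, $0\le p\le2$, we write $\mathscr F_p$. Thus $\mathscr F_0$ consists of all priors. Our purpose is to determine all pairs $(h,V)$ for which an a.o. estimator under $\mathscr F_V$ exists.

We first review earlier work. Let $N_n(x)$ be the number of $X_1,\dots,X_n$ equal to $x$. For positive $h$, the estimator of Robbins [1] is

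$$\delta_n^*(x)=W(x)\frac{N_n(x+1)}{1+N_n(x)},\qquad W(x)=\frac{h(x)}{h(x+1)}. \tag{5}$$

Chen [2], extending a result of Johns for the Poisson law, proved that (5) is a.o. under $\mathscr F_2$ if, for some constant $A_0$,

$$W(x)^2\le A_0W(x-1)W(x-2),\qquad x\ge2. \tag{6}$$

He also proved that a modification of (5) is a.o. under $\mathscr F_2$ for every positive $h$. For $h$ with zeros he showed that $f_G$ must determine $\delta_G$, but gave no criterion for this. Sufficient conditions for $f_G$ to determine $G$ can be found in Sapatinas [3].

The sharpest later results concern the Poisson law. Optimal rates for bounded and subexponential priors were obtained in [4], [5], [6]. Shen and Wu [7] treated priors with bounded $p$-th moment. For $p>1$ they showed that a regularized maximum likelihood rule attains the minimax rate up to logarithmic factors. They also showed that (3) cannot tend to zero uniformly when $p=1$, and that $R_G$ may be infinite when $p<1$. Another regularized rule with the same rate for $p>1$ is given in [8].

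To our knowledge, Chen's assumptions have not been removed for general $h$. This leaves two questions.

1. Can a natural estimator, with no truncation or tuning, be a.o. when $h$ has zeros or the prior has no second moment?
2. Exactly how far can these two assumptions be relaxed, if every estimator is allowed?

Let $\mu(\theta)=E_\theta X$. It is continuous and strictly increasing, and $\theta\mu'(\theta)=\operatorname{Var}_\theta X$ in the interior of $\Theta$. Define

$$L(r)=\sum_{x\in S,\ 0<x\le r}\frac1x,\qquad \rho(\theta)=\max\{s\in(0,\theta]:\ s[\mu(\theta+s)-\mu(\theta)]\le\theta\}, \tag{7}$$

the latter only when $\Theta=(0,\infty)$. Roughly, $\rho(\theta)$ is the precision with which one observation locates $\theta$. Our conditions are the following.

**(A)** Either $S=\{0,1,2,\dots\}$, or
$$\int_1^\infty \frac{\log g\big(ce^{2L(r)}\big)}{r^2}\,dr=\infty\quad\text{for every }c>0.$$

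**(B)** Either $\Theta$ is bounded, or $\rho(\theta)^2=O(V(\theta))$ as $\theta\to\infty$.

Note that (A) forces $S$ to be infinite. Let $u_n$ be the empirical distribution of all $n+1$ observations $X_1,\dots,X_n,X$. Put $\Theta_0=\Theta\cup\{0\}$, with $p_0$ the point mass at $0$. The nonparametric maximum likelihood rule, based on the method of Kiefer and Wolfowitz [9], is

$$\hat\delta_n(X)=\delta_{\hat G_n}(X),\qquad \hat G_n\in\arg\max_H\sum_xu_n(x)\log f_H(x). \tag{8}$$

Here $H$ ranges over all distributions on $\Theta_0$. Any maximizer may be chosen, as a function of $u_n$.

**Theorem 1.** *Let $V$ be a moment function. Suppose that* (A) *and* (B) *hold, and that*

$$\Theta\text{ is bounded, or }\rho(\theta)<\theta\text{ for all large }\theta. \tag{9}$$

*Then* (8) *is a.o. under $\mathscr F_V$.*

**Theorem 2.** *Let $V$ be a moment function. An a.o. EB estimator under $\mathscr F_V$ exists if and only if* (A) *and* (B) *hold.*

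*If* (B) *fails, then for every EB estimator there is a $G\in\mathscr F_V$ with $R_G(\delta_n)=\infty$ for all $n$. If in addition $\mu(\theta)/\log\theta\to\infty$, this $G$ can be chosen with $R_G<\infty$.*

Condition (9) follows from (B) when $V(\theta)=o(\theta^2)$, and for every other moment function $\mathscr F_V=\mathscr F_2$. So, except possibly for $\mathscr F_2$ on an unbounded $\Theta$, the rule (8) is a.o. as soon as any rule is. The exceptional case is covered by the estimator (22) below.

Three examples show what the conditions mean.

(a) If $\Theta$ is bounded, (A) says that $\sum_{x\in S\setminus\{0\}}1/x=\infty$. When this holds, (8) is a.o. for all priors. Otherwise no estimator is.

(b) Suppose $h>0$, $\Theta=(0,\infty)$, and $\operatorname{Var}_\theta X\asymp\theta^\gamma$ as $\theta\to\infty$, with $\gamma>0$. Then $\rho(\theta)^2\asymp\theta^{2-\gamma}$, so an a.o. estimator under $\mathscr F_p$ exists exactly when $p\ge2-\gamma$. The threshold is $3/2$ for $h(x)=1/(2x)!$ and $1$ for the Poisson law. For the Hermite law $g(\theta)=\exp(\theta+\theta^2)$, no moment is needed. In the Poisson case, if $\liminf V(\theta)/\theta=0$, every estimator has infinite risk at some prior in $\mathscr F_V$ whose Bayes risk is finite.

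(c) Condition the Poisson law on the multiples of $k$. Then $\log g(\theta)=\theta+O(1)$ and $L(r)=k^{-1}\log r+O(1)$, so (A) holds exactly when $k\le2$. For $k=2$ the rule (8) is a.o. under $\mathscr F_1$, although (5) is undefined at every point of $S$. For $k\ge3$ no estimator is a.o., even under $\mathscr F_2$.

We claim no rates of convergence, so the Poisson rates quoted above are not superseded. The theorems are proved in § 2. In § 3 we weaken (6) to a condition that is also necessary for log-concave $h$, and we discuss uniform convergence.

## § 2. Proof of the Theorems

Constants $C$ depend only on $h$ and $V$ and may change from line to line. We use (2) also for distributions on $\Theta_0$. A moment function satisfies

$$V(t)\le V(\theta)\max(1,t^2/\theta^2),\qquad \theta>0, \tag{10}$$

and in particular $\mathscr F_2\subset\mathscr F_V$.

The first three lemmas concern (A). We say that a signed measure $\sigma$ *annihilates* a set $\Lambda$ if $\int\theta^\lambda d\sigma=0$ for all $\lambda\in\Lambda$.

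**Lemma 1.** *Let $\Lambda$ be a set of positive integers, and let $L_\Lambda(r)=\sum_{\lambda\in\Lambda,\,\lambda\le r}1/\lambda$.*

(i) (Müntz) *Let $0<b<\infty$. Some nonzero finite signed measure on $(0,b]$ annihilates $\Lambda$ if and only if $L_\Lambda$ is bounded.*

(ii) (Malliavin) *Let $\Lambda$ be infinite. Let $w$ be an entire function, not a polynomial, with nonnegative Taylor coefficients and $w(0)=1$. Some nonzero signed measure $\sigma$ on $(0,\infty)$ with $\int w\,d|\sigma|<\infty$ annihilates $\Lambda$ if and only if*
$$\int_1^\infty r^{-2}\log w\big(ce^{2L_\Lambda(r)}\big)\,dr<\infty\quad\text{for some }c>0.$$

These are the dual forms, by the Hahn–Banach and Riesz theorems, of the density theorems of Müntz (see [10]) and Malliavin [11] (see also [12]). The latter applies because the exponents are separated and $\log w(e^t)$ is convex and grows faster than linearly. We need (ii) only when $\Theta$ is unbounded and $h$ has zeros.

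**Lemma 2.** *Suppose* (A) *holds. If $G_k,G$ are distributions on $\Theta_0$ and $f_{G_k}\to f_G$ pointwise, then $\delta_{G_k}(x)\to\delta_G(x)$ whenever $f_G(x)>0$.*

*Proof.* We have $m_x(G_k)\to m_x(G)$ for $x\in S$, and it suffices to extend this to all integers $y\ge1$. We may assume $S\ne\{0,1,2,\dots\}$.

Put $d\nu_k=dG_k/g$. Since $m_x(G_k)\le1/h(x)$ on the infinite set $S$, each moment of $\nu_k$ is bounded in $k$. Hence every subsequence has a further subsequence converging weakly, and with all moments, to a measure $\nu$ on the closure of $\Theta_0$. Then $\int\theta^xd\nu=m_x(G)$ for $x\in S$, and so $\int g\,d\nu=\sum_x f_G(x)=1$.

Let $\sigma$ be the restriction of $d\nu-dG/g$ to $(0,\infty)$. It annihilates $S\setminus\{0\}$, and $\int g\,d|\sigma|\le2$. By (A) and Lemma 1, with $w=g$ in the unbounded case, $\sigma=0$. So every limit point of $m_y(G_k)$ equals $m_y(G)$. ∎

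**Lemma 3.** *If* (A) *fails, there are $G_1,G_2\in\mathscr F_2$ and $x_0\in S$ such that $f_{G_1}=f_{G_2}$ and $\delta_{G_1}(x_0)\ne\delta_{G_2}(x_0)$.*

*Proof.* Choose $x_0\in S$ with $y=x_0+1\notin S$. We first find a nonzero signed measure $\sigma$ on $\Theta$ such that

$$\sigma\text{ annihilates }S,\qquad \int(1+\theta^2)g\,d|\sigma|<\infty,\qquad \int\theta^jd|\sigma|<\infty\quad(j=0,1,\dots). \tag{11}$$

Let $\Lambda=S+1$, so that $L_\Lambda(r)\le1+L(r)\le2+\log r$ for $r\ge1$. If $L$ is bounded, take $\sigma'$ from Lemma 1(i), with any $b\in\Theta$. If $L$ is unbounded, the failure of (A) forces $\Theta=(0,\infty)$. In that case choose $c$ for which the integral in (A) is finite, and put $w=(1+\theta)^3g$. Then
$$\log w\big(ce^{-2}e^{2L_\Lambda(r)}\big)\le\log g\big(ce^{2L(r)}\big)+3\log(1+ce^2r^2),$$
and Lemma 1(ii) supplies $\sigma'$. In both cases $d\sigma=\theta\,d\sigma'$ satisfies (11).

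The function $F(z)=\int\theta^zd\sigma$ is analytic for $\operatorname{Re}z>0$. By uniqueness of the Mellin transform it is not identically zero. If $F(y)=0$, we divide out this zero by a standard device from the theory of Müntz systems. Let $\sigma_1$ have the density
$$\theta^{-y-1}\int_{(\theta,\infty)}t^yd\sigma(t)=-\theta^{-y-1}\int_{(0,\theta]}t^yd\sigma(t).$$
This measure is again carried by $\Theta$. Apply Fubini's theorem to the first expression when $z>y$ and to the second when $0\le z<y$. This gives
$$\int\theta^zd|\sigma_1|\le\frac1{|z-y|}\int\theta^zd|\sigma|,\qquad \int\theta^zd\sigma_1=\frac{F(z)}{z-y}.$$
Thus the absolute moments of integer order $j\ne y$ do not increase. The one of order $y$ is finite because $\theta^y\le1+\theta^{y+1}$. Since $(1+\theta^2)g$ is a power series with nonnegative coefficients, $\sigma_1$ satisfies (11). The order of the zero at $y$ has dropped by one. After finitely many steps we may therefore assume $F(y)\ne0$.

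By (11), $\int g\,d\sigma=0$, so $g\,d\sigma^+$ and $g\,d\sigma^-$ have the same positive mass. Normalize them to obtain $G_1,G_2\in\mathscr F_2$. Then $m_x(G_1)=m_x(G_2)$ for $x\in S$, while $m_y(G_1)\neq m_y(G_2)$. The lemma follows from (2). ∎

We turn to (B). Let $\Theta=(0,\infty)$. For $\theta>0$, call a distribution $Q$ on $S$ *$\theta$-dominated* if

$$\sum_xQ(x)(t/\theta)^x\le g(t)/g(\theta)\qquad\text{for all }t>0. \tag{12}$$

For $\theta=0$, only the point mass at $0$ is called $\theta$-dominated. The law $p_\theta$ satisfies (12) with equality. The main point in the proof of Theorem 1 is that the conditional laws fitted by maximum likelihood also satisfy (12). The true model and the fitted model can then be handled by the same estimates.

In Lemmas 4 and 5 we assume $\Theta=(0,\infty)$, (B) and (9). By (9), $\mu(2\theta)-\mu(\theta)>1$ for large $\theta$. Hence $S$ is infinite, and $\mu$ maps $[0,\infty)$ onto itself. Put $d(x)=\mu^{-1}(x)$.

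**Lemma 4.** *There are constants $C$ and $b_0$ such that, for every $\theta\ge0$ and every $\theta$-dominated $Q$,*

$$E_Q[d(X)-\theta]^4\le CV(\theta)^2,\qquad\text{and}\qquad Q\big(d(X)\ge\theta/64\big)\ge\tfrac12\ \text{ if }\theta\ge b_0. \tag{13}$$

*Proof.* The case $\theta=0$ is trivial. Choose $c>0$ and $t_0\ge1$ so that $\rho(t)<t$ and $\rho(t)\le c\sqrt{V(t)}$ for $t\ge t_0$. Put $s(t)=\min(t,c\sqrt{V(t)})$. Then $s(t)$ is nondecreasing and $s(t)/t$ is nonincreasing. For $t\ge t_0$, equality holds in the inequality defining $\rho(t)$, and $s(t)\ge\rho(t)$. Hence $s(t)[\mu(t+s(t))-\mu(t)]\ge t$.

Define $s_i=s(t_i)$, $t_{i+1}=t_i+s_i$ and $\varepsilon_i=s_i/t_i\le1$. Then $t_i\to\infty$, $s_i\le s_{i+1}\le2s_i$, and

$$\tfrac12\varepsilon_i\le\varepsilon_{i+1}\le\varepsilon_i,\qquad \mu(t_{i+1})-\mu(t_i)\ge\frac1{\varepsilon_i},\qquad \int_{t_i}^{t_{i+1}}\frac{dv}v\ge\frac{\varepsilon_i}2. \tag{14}$$

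Since $(\log g)'(v)=\mu(v)/v$, Markov's inequality and (12) give
$$Q(d(X)\ge t)\le\exp\Big\{-\int_\theta^t[\mu(t)-\mu(v)]\frac{dv}v\Big\}\qquad(t>\theta),$$
$$Q(d(X)\le t)\le\exp\Big\{-\int_t^\theta[\mu(v)-\mu(t)]\frac{dv}v\Big\}\qquad(0<t<\theta).$$
Let $j$ satisfy $t_j\le\theta<t_{j+1}$, and take $j=0$ if $\theta<t_0$.

First let $t=t_{j+k}$ with $k\ge1$. On $[t_i,t_{i+1}]$, for $j<i<j+k$, we have $\mu(t)-\mu(v)\ge(j+k-1-i)/\varepsilon_i$ by (14). Summing over $i$,

$$Q(d(X)\ge t_{j+k})\le e^{-(k-1)(k-2)/4}. \tag{15}$$

Next let $t=t_{j-k}$ with $1\le k\le j$. On $[t_i,t_{i+1}]$, for $j-k<i<j$, we have $\mu(v)-\mu(t)\ge1/\varepsilon_{i-1}\ge1/(2\varepsilon_i)$. Hence

$$Q(d(X)\le t_{j-k})\le e^{-(k-1)/4}. \tag{16}$$

Now $t_{j+k}-\theta\le t_0+2^ks_j$ and $\theta-t_{j-k}\le(k+1)s_j$. Therefore, for all $k\ge1$,
$$Q\big(d(X)-\theta>t_0+2^ks_j\big)\le e^{-(k-1)(k-2)/4},\qquad Q\big(\theta-d(X)>t_0+(k+1)s_j\big)\le e^{-(k-1)/4}.$$
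The second event is empty when $k>j$. These bounds give $E_Q[d(X)-\theta]^4\le C(t_0+s_j)^4\le CV(\theta)^2$.

Finally take $b_0=t_5$. If $\theta\ge b_0$, then $\theta<t_{j+1}\le64\,t_{j-5}$, and (16) with $k=5$ gives the second assertion. ∎

**Lemma 5.** *Let $(\vartheta,Y)$ be a random pair such that the conditional law of $Y$ given $\vartheta$ is almost surely $\vartheta$-dominated. Let $q$ be the law of $Y$, let $\delta(x)=E(\vartheta\mid Y=x)$, and put $U_b(x)=V(d(x))\,I(d(x)\ge b/64)$. For every integer $K\ge0$ and every $b\ge b_0$,*

$$\sum_{x\le K}q(x)\delta(x)^4\le C_K, \tag{17}$$

$$\sum_{x>K}q(x)[\delta(x)-d(x)]^2\le CV(b)\big[2^{-K}g(2b)\big]^{1/2}+C\sum_xq(x)U_b(x), \tag{18}$$

*where $C_K$ depends only on $h$ and $K$.*

*Proof.* Let $Q$ be $\theta$-dominated. For $\theta\ge1$, (12) with $t=1$ gives $\theta^4Q(X\le K)\le g(1)\theta^{K+4}/g(\theta)$. This is bounded because $S$ is infinite. So $E[\vartheta^4I(Y\le K)]\le C_K$, and (17) follows by Jensen's inequality.

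Again by Jensen's inequality, the left side of (18) is at most $E\{[\vartheta-d(Y)]^2I(Y>K)\}$. If $\theta\le b$, then (12) with $t=2\theta$ gives $Q(X>K)\le2^{-K}g(2b)$. By (13) and the Cauchy–Schwarz inequality, the event $\{\vartheta\le b\}$ contributes at most the first term of (18).

If $\theta>b$, then (10) and (13) give $E_QU_b(X)\ge\frac12V(\theta/64)\ge V(\theta)/(2\cdot64^2)$. Hence
$$E_Q[d(X)-\theta]^2\le CV(\theta)\le CE_QU_b(X),$$
and the event $\{\vartheta>b\}$ contributes at most the second term. ∎

**Proof of Theorem 1.** Each function $\theta\mapsto p_\theta(x)$ is continuous on $\Theta_0$. If $\Theta_0$ is not compact, it tends to zero at the right endpoint. So the likelihood attains its maximum on the vaguely compact set of measures of mass at most one. A maximizer must have mass one, and thus $\hat G_n$ exists.

Write $\hat f_n=f_{\hat G_n}$. In sums weighted by $u_n$, terms with $u_n(x)=0$ are omitted. Differentiating the likelihood along $(1-\varepsilon)\hat G_n+\varepsilon H$ gives the familiar gradient inequality (see Lindsay [13]):

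$$\sum_xu_n(x)\frac{f_H(x)}{\hat f_n(x)}\le1\qquad\text{for every distribution }H\text{ on }\Theta_0. \tag{19}$$

We first prove consistency, by a concavity argument of the kind used in [14]. Suppose that a nonrandom sequence of empirical distributions $u_n$ tends pointwise to $f_G$, where $G$ is a distribution on $\Theta_0$. Let $q$ be a pointwise limit point of $\hat f_n$, so that $\sum q\le1$. By (19) with $H=G$ and Fatou's lemma, $q>0$ wherever $f_G>0$, and $\sum_{q>0}f_G^2/q\le1$. Hence
$$\sum_{q>0}(q-f_G)^2/q\le1-2+1=0.$$
Thus $\hat f_n\to f_G$. By Lemma 2, $\delta_{\hat G_n}(x)\to\delta_G(x)$ whenever $f_G(x)>0$. Pointwise convergence is metrizable, so the same implication holds for convergence in probability.

The conditional law of $X$ given $u_n$ is $u_n$. Therefore, when $R_G<\infty$, (3) becomes

$$R_G(\hat\delta_n)-R_G=\sum_xE\big\{u_n(x)[\delta_{\hat G_n}(x)-\delta_G(x)]^2\big\}. \tag{20}$$

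If $\Theta$ is bounded, each term tends to zero by bounded convergence and is at most $(\sup\Theta)^2f_G(x)$. This proves the theorem in that case.

Now let $\Theta=(0,\infty)$. By (13), $R_G\le E[d(X)-\theta]^2\le C\int V\,dG<\infty$ on $\mathscr F_V$. For use in § 3 we prove more than is stated: $R_{G_n}(\hat\delta_n)-R_{G_n}\to0$ for every sequence of priors such that

$$\lim_{a\to\infty}\ \sup_n\int_{\theta>a}V\,dG_n=0. \tag{21}$$

A constant sequence gives the theorem. Since $V\ge1$, the sequence is tight. Passing to subsequences, we may assume that $G_n$ converges weakly to a distribution $G$ on $[0,\infty)$. Then $f_{G_n}(x)\to f_G(x)$, and $u_n(x)\to f_G(x)$ in probability, for each $x$.

Define
$$Q_\theta(x)=\frac{u_n(x)p_\theta(x)}{\hat f_n(x)},\qquad D(\theta)=\sum_xQ_\theta(x).$$
By (19), $D\le1$ everywhere. Also $\int D\,d\hat G_n=1$. Hence $Q_\theta$ is a probability distribution for $\hat G_n$-almost every $\theta$. It is $\theta$-dominated: this is clear for $\theta=0$, and for $\theta>0$
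$$\sum_xQ_\theta(x)(t/\theta)^x=D(t)\frac{g(t)}{g(\theta)}\le\frac{g(t)}{g(\theta)}.$$
Under the joint law $Q_\theta(x)\,d\hat G_n(\theta)$, the second coordinate has law $u_n$, and the posterior mean is $\delta_{\hat G_n}$. So Lemma 5 applies, for every sample, to $(q,\delta)=(u_n,\delta_{\hat G_n})$. It also applies to $(q,\delta)=(f_{G_n},\delta_{G_n})$.

Consider (20) with the prior $G_n$, and fix $x\le K$. By (17),
$$u_n(x)\delta_{\hat G_n}(x)^2\le[C_Ku_n(x)]^{1/2},\qquad f_{G_n}(x)\delta_{G_n}(x)^2\le[C_Kf_{G_n}(x)]^{1/2}.$$
If $f_G(x)=0$, the term of (20) with index $x$ is therefore at most $4[C_Kf_{G_n}(x)]^{1/2}$, which tends to zero. If $f_G(x)>0$, then $\delta_{G_n}(x)\to\delta_G(x)$ by Lemma 2. The integrand is then bounded and tends to zero in probability, so the term again tends to zero.

By two applications of (18), the terms with $x>K$ have sum at most
$$CV(b)\big[2^{-K}g(2b)\big]^{1/2}+C\sum_xf_{G_n}(x)U_b(x).$$
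Let $n\to\infty$ and then $K\to\infty$. It remains to show that $\sup_n\sum_xf_{G_n}(x)U_b(x)\to0$ as $b\to\infty$.

Let $a\ge1$ and $b\ge64$. For $\theta>a$, (10) and (13) give
$$E_\theta U_b(X)\le V(\theta)\big[1+E_\theta d(X)^2/\theta^2\big]\le CV(\theta).$$
For $\theta\le a$, they give $E_\theta U_b(X)\le Cb^{-2}E_\theta d(X)^4\le Ca^4b^{-2}$. Hence
$$\sum_xf_{G_n}(x)U_b(x)\le Ca^4b^{-2}+C\int_{\theta>a}V\,dG_n.$$
Letting $b\to\infty$ and then $a\to\infty$, and using (21), we complete the proof. ∎

**Proof of Theorem 2.** *Sufficiency.* By Theorem 1 we may assume that (9) fails. Then $\rho(\theta)=\theta$ for arbitrarily large $\theta$. By (B), the nonincreasing function $V(\theta)/\theta^2$ has a positive limit, so $\mathscr F_V=\mathscr F_2$.

Let $\mathscr C_n$ be the set of priors $H$ with $|f_H(x)-N_n(x)/n|\le n^{-1/3}$ for $x=0,\dots,n$. With $\inf\emptyset=\infty$, define

$$\tilde\delta_n(x)=\min\Big\{n,\ \inf_{H\in\mathscr C_n}\delta_H(x)\Big\},\qquad x\in S. \tag{22}$$

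Fix $G\in\mathscr F_2$, so that $E\delta_G(X)^2\le E\theta^2<\infty$. The event $\{G\notin\mathscr C_n\}$ is independent of $X$. By Hoeffding's inequality [15], its contribution to (3) is at most
$$2(n+1)\exp(-2n^{1/3})\,E[n+\delta_G(X)]^2\to0.$$

Let $e_n(x)$ be the supremum of $|\delta_H(x)-\delta_G(x)|$ over all priors $H$ with $|f_H-f_G|\le2n^{-1/3}$ on $\{0,\dots,n\}$. By Lemma 2, $e_n(x)\to0$ for $x\in S$. On the event $\{G\in\mathscr C_n\}$,
$$0\le\tilde\delta_n(x)\le\delta_G(x),\qquad \tilde\delta_n(x)\ge\min\{n,\ \delta_G(x)-e_n(x)\}.$$
So the contribution of this event to (3) tends to zero by dominated convergence.

*Necessity of* (A). Here we combine Lemma 3 with the argument of [2, Theorem 3]. Suppose (A) fails, and take $G_1,G_2,x_0$ from the lemma. If $\delta_n$ were a.o., then by (3) $\delta_n(X_1,\dots,X_n,x_0)$ would tend in probability to $\delta_{G_i}(x_0)$ under $G_i$, for $i=1,2$. This is impossible, since the observations have the same law under both priors.

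*Necessity of* (B). Let $\Theta=(0,\infty)$. We begin with Le Cam's two-point argument. For $t=\theta+\rho(\theta)$, the two Kullback–Leibler divergences between $p_\theta$ and $p_t$ have sum
$$[\mu(t)-\mu(\theta)]\log(t/\theta)\le[\mu(t)-\mu(\theta)]\rho(\theta)/\theta\le1.$$
One of them is at most $1/2$, so $\sum_x\min(p_\theta(x),p_t(x))\ge1/2$ by Pinsker's inequality. Also $(z-\theta)^2+(z-t)^2\ge\rho(\theta)^2/2$ for all real $z$. Hence every function $\varphi$ satisfies

$$\max_{t\in\{\theta,\ \theta+\rho(\theta)\}}E_t[\varphi(X)-t]^2\ge\rho(\theta)^2/8. \tag{23}$$

Given an EB estimator, put $\varphi_n(x)=\delta_n(0,\dots,0,x)$. For every prior $G$ we have $f_G(0)>0$ and

$$R_G(\delta_n)\ge f_G(0)^n\int E_t[\varphi_n(X)-t]^2\,dG(t). \tag{24}$$

Suppose (B) fails. Let $n(1),n(2),\dots$ be a sequence in which each positive integer occurs infinitely often. Choose successively $\theta_k>2\theta_{k-1}$ with $\rho(\theta_k)^2\ge2^kV(\theta_k)$. By (23) there is a $\tau_k\in[\theta_k,2\theta_k]$ with
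$$E_{\tau_k}[\varphi_{n(k)}(X)-\tau_k]^2\ge2^kV(\theta_k)/8.$$
Let $G$ put mass $\pi_k=\kappa2^{-k}/V(\theta_k)$ at $\tau_k$, where $\kappa$ is the normalizing constant. Since $V(\tau_k)\le4V(\theta_k)$, we have $G\in\mathscr F_V$. Every $k$ with $n(k)=n$ contributes at least $\kappa/8$ to the integral in (24). So $R_G(\delta_n)=\infty$ for all $n$, and $\delta_n$ is not a.o.

Finally suppose that $\mu(\theta)/\log\theta\to\infty$. Fix $a>0$. Splitting the sum at $x=3\log t$ and using Markov's inequality, we obtain
$$\sum_x\min(p_a(x),p_t(x))\le t^{-3}g(ea)+t^3\frac{g(t/e)}{g(t)}\le t^{-3}g(ea)+t^3e^{-\mu(t/e)}=o(t^{-2})$$
as $t\to\infty$. We may thus take each $\theta_k$ so large that
$$\tau_k^2\sum_{i<k}\sum_x\min(p_{\tau_i}(x),p_{\tau_k}(x))\le2^{-k}.$$
Writing the posterior variance as a sum over pairs of atoms, we get
$$R_G=\sum_{i<k}(\tau_k-\tau_i)^2\sum_{x\in S}\frac{\pi_ip_{\tau_i}(x)\,\pi_kp_{\tau_k}(x)}{f_G(x)}\le\sum_k2^{-k}<\infty.$$
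This proves Theorem 2. ∎

## § 3. Further Results

### 1. Robbins' estimator

Chen [2] asked whether (5) itself is a.o. under $\mathscr F_2$, and gave the sufficient condition (6). Assume $h>0$, and put

$$T_\theta(x)=\frac{\theta\,W(x)\,p_\theta(x)}{1+\theta^2}. \tag{25}$$

**Theorem 3.** *Let $h(x)>0$ for all $x$. For* (5) *to be a.o. under $\mathscr F_2$, it is sufficient that*

$$\sup_{\theta\in\Theta}\sum_xT_\theta(x)<\infty, \tag{26}$$

*and it is necessary that*

$$\sup_{\theta\in\Theta}\sup_xT_\theta(x)<\infty. \tag{27}$$

*If $h$ is log-concave, that is, if $W$ is nondecreasing, then* (26) *and* (27) *are equivalent.*

*Proof.* Fix $x$, and write $Y_1=N_n(x)$, $Y_2=N_n(x+1)$, $q_1=f_G(x)$, $q_2=f_G(x+1)$. By (2),

$$W(x)^2q_2=\int(1+\theta^2)T_\theta(x)\,dG(\theta). \tag{28}$$

Suppose (26) holds and $G\in\mathscr F_2$. Shifting indices in the multinomial sum, as in [2, Lemma 1], gives
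$$E\Big(\frac{Y_2}{1+Y_1}\Big)^2\le2E\frac{Y_2(Y_2-1)}{(1+Y_1)(2+Y_1)}+E\frac{Y_2}{1+Y_1}\le2\Big(\frac{q_2}{q_1}\Big)^2+\frac{q_2}{q_1}.$$
Hence
$$f_G(x)E\delta_n^*(x)^2\le2f_G(x)\delta_G(x)^2+W(x)^2f_G(x+1).$$
The right side does not depend on $n$, and it is summable in $x$ by (26) and (28). For fixed $x$, Hoeffding's inequality and the bound $0\le\delta_n^*(x)\le nW(x)$ give $E[\delta_n^*(x)-\delta_G(x)]^2\to0$. So (3) tends to zero by dominated convergence.

Suppose (27) fails, and choose $\theta_k,x_k$ with $T_{\theta_k}(x_k)\ge4^k$. Since $T_\theta(x)\le W(x)$, we have $x_k\to\infty$. Let $G\in\mathscr F_2$ put mass $\kappa2^{-k}/(1+\theta_k^2)$ at $\theta_k$. At $x=x_k$, the quantity (28) is at least $\kappa2^k$. If $Y'$ is binomial with parameters $n-1$ and $q_1$, Jensen's inequality gives
$$E\Big(\frac{Y_2}{1+Y_1}\Big)^2\ge E\frac{Y_2}{(1+Y_1)^2}=nq_2E(1+Y')^{-2}\ge\frac{nq_2}{(1+nq_1)^2}.$$
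Take $x=x_k$ and $n=n_k=\lceil1/f_G(x_k)\rceil$. Then $n_k\to\infty$ and $1\le n_kq_1\le2$. It follows that $E\delta_{n_k}^*(X)^2\ge\frac29\kappa2^k$. Since $E\theta^2<\infty$, the risks $R_G(\delta_{n_k}^*)$ tend to infinity.

Finally let $W$ be nondecreasing, and let $T^*<\infty$ be the supremum in (27). Fix $\theta$. The points with $W(x)<2\theta$ contribute at most $2$ to the sum in (26). If there are other points, let $x_1$ be the first. Then $p_\theta(x+1)\le p_\theta(x)/2$ for $x\ge x_1$. Thus $t=3\theta/2$ lies in $\Theta$, and
$$g(t)/g(\theta)=E_\theta(3/2)^X\le4(3/2)^{x_1}.$$
For $x\ge x_1$ we obtain
$$T_\theta(x)\le\frac32\Big(\frac23\Big)^x\frac{g(t)}{g(\theta)}T_t(x)\le6T^*\Big(\frac23\Big)^{x-x_1}.$$
So the sum in (26) is at most $2+18T^*$. ∎

Theorem 3 contains Chen's result on (5). Indeed $W(x-1)W(x-2)p_\theta(x)=\theta^2p_\theta(x-2)$, so (6) gives $E_\theta W(X)^2\le W(0)^2+W(1)^2+A_0\theta^2$, which implies (26).

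The improvement is strict. Let $h(4^k)=1/k$ for $k\ge1$, and $h=1$ elsewhere. Then $W(4^k-1)=k$ and $W\le1$ at all other points, so (6) fails. On the other hand $\Theta=(0,1)$ and $kp_\theta(4^k-1)\le P_\theta(4^k-k\le X<4^k)$. Hence $E_\theta W(X)\le2$, and (26) holds.

Without a condition on $h$, the answer to Chen's question is negative. Let $h(x)=\exp(-x^3)$, so that $W(x)/W(x-1)=e^{6x}$. At $\theta=W(x-1)$ we have $p_\theta(x-1)=p_\theta(x)$, and each step away from these two points multiplies the probability by at most $e^{-6}$. Thus $p_\theta(x)\ge1/3$ and $T_\theta(x)\ge e^{6x}/6$, so (27) fails.

### 2. The largest moment class and uniform convergence

Let $\Theta=(0,\infty)$, assume (A), and define
$$V_h(\theta)=1+\sup_{t\ge1}\rho(t)^2\min(1,\theta^2/t^2).$$
This is a moment function, and it satisfies (B). If $V$ is any moment function satisfying (B), then (10) gives $V_h\le CV$. By Theorem 2, $\mathscr F_{V_h}$ is therefore the largest family of the form (4) under which an a.o. estimator exists.

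The next theorem extends to the family (1) the distinction between $p=1$ and $p>1$ found by Shen and Wu [7] for the Poisson law.

**Theorem 4.** *Let $\Theta=(0,\infty)$ and assume* (A). *Let $V$ be an unbounded moment function, let $M\ge V(1)+4$, and put $\mathscr B=\{G:\int V\,dG\le M\}$. There is an EB estimator that is a.o. under $\mathscr B$, with* (3) *tending to zero uniformly on $\mathscr B$, if and only if $\rho(\theta)^2=o(V(\theta))$. In that case* (8) *is such an estimator.*

*Proof.* Suppose $\rho^2=o(V)$. Then (9) holds. Given $\varepsilon>0$, choose $a$ with $\rho(t)^2\le\varepsilon V(t)$ for $t\ge a$. By (10), $V_h\le1+a^2+\varepsilon V$. Since $V$ is unbounded, $V_h=o(V)$. So every sequence in $\mathscr B$ satisfies (21) with $V_h$ in place of $V$. The proof of Theorem 1, applied to $V_h$, gives the uniform convergence.

Conversely, suppose $\rho(\theta_k)^2\ge cV(\theta_k)$ for some $c>0$ and some $\theta_k\to\infty$. Fix $n$ and an estimator $\delta_n$. By (23), choose $\tau_k\in[\theta_k,2\theta_k]$ with $E_{\tau_k}[\varphi_n(X)-\tau_k]^2\ge cV(\theta_k)/8$. Let $G$ put mass $\pi_k=1/V(\theta_k)$ at $\tau_k$ and the remaining mass at $\varepsilon\in(0,1)$. Then $G\in\mathscr B$, and (24) gives
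$$R_G(\delta_n)\ge\Big(\frac{1-\pi_k}{g(\varepsilon)}\Big)^n\frac c8.$$
Comparison with the rule $\tau_kI(X>0)$ gives
$$R_G\le\varepsilon^2+\tau_k^2P_\varepsilon(X>0)+\tau_k^2/g(\tau_k).$$
Let $\varepsilon\to0$ and then $k\to\infty$. We have $\pi_k\to0$, and $\tau_k^2/g(\tau_k)\to0$ because $S$ is infinite. Hence the supremum of (3) over these priors is at least $c/8$, for every $n$. ∎

## References

[1] Robbins, H., An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1** (1956), 157–163.

[2] Chen Xiru, Asymptotically optimal empirical Bayes estimation for parameter of one-dimensional discrete exponential families, *Chin. Ann. of Math.*, **4B** (1) (1983).

[3] Sapatinas, T., Identifiability of mixtures of power-series distributions and related characterizations, *Ann. Inst. Statist. Math.*, **47** (1995), 447–459.

[4] Brown, L. D., Greenshtein, E. and Ritov, Y., The Poisson compound decision problem revisited, *J. Amer. Statist. Assoc.*, **108** (2013), 741–749.

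[5] Polyanskiy, Y. and Wu, Y., Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943.

[6] Jana, S., Polyanskiy, Y. and Wu, Y., Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods, arXiv:2209.01328.

[7] Shen, Y. and Wu, Y., Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)?, arXiv:2211.12692.

[8] Brick, X., Han, Y., Martínez León, U. and Shen, Y., Poisson empirical Bayes via Stein's unbiased risk estimation, arXiv:2612.48985.

[9] Kiefer, J. and Wolfowitz, J., Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Ann. Math. Statist.*, **27** (1956), 887–906.

[10] Borwein, P. and Erdélyi, T., *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[11] Malliavin, P., Sur quelques procédés d'extrapolation, *Acta Math.*, **93** (1955), 179–255.

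[12] Anderson, J. M. and Binmore, K. G., Closure theorems with applications to entire functions with gaps, *Trans. Amer. Math. Soc.*, **161** (1971), 381–400.

[13] Lindsay, B. G., The geometry of mixture likelihoods: a general theory, *Ann. Statist.*, **11** (1983), 86–94.

[14] Pfanzagl, J., Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures, *J. Statist. Plann. Inference*, **19** (1988), 137–158.

[15] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.
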